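# Belief Propagation Time Evolution on Loopy Graphs: Worst-Case Failure at Every Bond Dimension and a Certified Truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cluster expansions around belief propagation (BP) can contract a given projected entangled pair state (PEPS) with rigorous guarantees. In simulations of dynamics, that PEPS is itself produced by BP truncation, whose accuracy is judged from the discarded weight and from convergence in the bond dimension $D$. We prove that neither small discarded weight nor large $D$ guarantees accuracy. For every $D\ge2$, we construct square-lattice circuits of local dimension 16, depth $O(\log D)$ and arbitrarily small total strength on which layer-by-layer BP truncation, in exact arithmetic, discards arbitrarily little weight and returns a state that is wrong at every site. For $D=2$, qubits suffice. We then show that a different local truncation has a rigorous, locally computable error bound for every unitary nearest-neighbor circuit on a bounded-degree graph. For a product state evolved for time $t$ under a bounded, time-independent nearest-neighbor Hamiltonian on $N$ sites, it finds a PEPS with error $\eta$ and bond dimension $e^{O(t)}\mathrm{poly}(N/\eta)$. The degree of the polynomial is independent of $t$.

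## I. Introduction

Tensor network simulations of dynamics alternate between applying gates and truncating bonds. On a tree, truncation acts on the Schmidt decomposition, and the discarded weights bound the error of the final state [1, 2]. On a chain of $N$ sites, bond dimension $e^{O(t)}\mathrm{poly}(N/\eta)$ is enough to reach error $\eta$ at time $t$ [3].

On graphs with loops, the most scalable counterpart is the simple update [4], which truncates each bond in the environment supplied by BP [5, 6]. It underlies large simulations of quantum processors, where the discarded weights serve as an estimate of the fidelity [7–9].

A rigorous theory of BP contraction has recently emerged from loop and cluster expansions [10–13]. In particular, Midha, Sommers, Tindall and Abanin [12] showed that decay of loops and strings makes cluster-corrected expectation values converge exponentially. These results take the PEPS as given. They leave open whether a PEPS obtained by BP truncation is close to the state it is meant to represent.

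There are reasons for doubt. Tree-like environments cannot resolve correlations internal to loops [14], and numerical studies find limitations of the simple update in real time [15, 16]. Ref. [17] reports a run whose exactly contracted weight reaches $10^4$ while its BP estimates do not move. One could still hope for a convergence theorem at short times, at large $D$, or when little weight is discarded.

We show that no general theorem of this kind exists, even with all three assumptions together. One almost lossless truncation can create a spurious loop whose weight stays finite as the discarded weight vanishes (Proposition III.1). Two such truncations can replace the state by an orthogonal one, at any prescribed $D\ge2$ (Theorem III.1). These examples are adversarial, and they do not show that any published simulation is wrong.

We then give a truncation rule that always works for unitary circuits (Theorem IV.1). It may retain any vectors that BP recommends, but it also limits the norm lost by each tensor in a gauge fixed by the circuit. It attains the one-dimensional scaling $e^{O(t)}\mathrm{poly}(N/\eta)$ on every bounded-degree graph. The general higher-dimensional bounds known to us have the form $(N/\eta)^{O(t)}$ at large $t$ [18, 19].

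Truncation without an environment has been used numerically [15], and Ref. [20] proposes truncating in a norm-minimizing gauge. Our contributions here are the error certificate and the bound on the bond dimension. Two classical ideas guided the proofs: spurious poles of Padé approximants [21], and the boundedness of triangular truncation in Schatten classes with $1<p<\infty$ [22].

Section II defines the algorithm and describes lossless evolution. Section III presents the counterexamples, and Sec. IV the certified rule. Section V lists open questions. All proofs are in the Supplementary Material.

## II. Belief propagation time evolution

### A. Setup and notation

Let $G=(V,E)$ be a finite simple graph with $N$ vertices and maximum degree $\Delta$. Each vertex carries a $d$-level system. A *circuit* has $m$ layers, each consisting of unitary gates on vertex-disjoint edges. It maps $|0\cdots0\rangle$ to the exact state $\psi$.

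The *strength* of a gate $U$ is the operator norm $\|U-1\|$. The *total strength* of a circuit is the sum over its gates, and it bounds the distance from $\psi$ to $|0\cdots0\rangle$. The *duration* $t$ is the largest sum of strengths on a single edge.

A PEPS has a tensor at each vertex, with one physical index and one bond index per incident edge. Its norm network consists of the *double tensors*, in which each tensor is contracted with its conjugate over the physical index. A message $\mu_{u\to v}$ is a positive semidefinite matrix on the bond $(u,v)$. At a BP fixed point, it is proportional to the double tensor at $u$ contracted with all other incoming messages.

### B. The BP update

We use the standard update [4, 6, 9], starting from bond dimension one. A gate on $e=(u,v)$ is applied as follows.

1. Absorb the square roots of the incoming messages into the *outer legs* of $u$ and $v$, meaning all bonds other than $e$. Contract $e$ and apply the gate. View the result as a matrix $\Theta$ between the $u$ side and the $v$ side.
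2. Compute the singular value decomposition $\Theta=X\Sigma Y^T$, normalized by $\operatorname{tr}\Sigma^2=1$, and drop the zeros. Keep the $D$ largest values (*cap* $D$), or those that are at least $\delta$ (*cutoff* $\delta$). The *discarded weight* $w$ is the sum of the squares of the others.
3. Take $X\sqrt\Sigma$ and $Y\sqrt\Sigma$, restricted to the kept values, as the new tensors. Undo the absorption on the outer legs, and set both messages on $e$ to $\Sigma$.

All gates in a layer use the same messages. Between layers, message passing may be iterated from the current messages, or omitted as in the plain simple update. Our results hold for either choice and for any way of breaking ties. Arithmetic is exact. The *output* $\varphi$ is the state represented by the final PEPS.

### C. Lossless evolution has no loops

A run is *lossless* if every discarded weight is zero. Recall that the weight $Z_l$ of a loop $l$ is defined by inserting the rank-one BP projector on every edge outside $l$, and its complement on every edge of $l$ [10, 12]. The following facts are elementary.

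**Proposition II.1 [Lossless evolution].** *Throughout a lossless run:*

*(i) the messages form a positive definite BP fixed point;*

*(ii) the PEPS equals the exact state, and this remains true when both the PEPS and the circuit are lifted to any finite covering graph of $G$;*

*(iii) $Z_l=0$ for every loop $l$ of the norm network.*

Thus every nonzero closed-loop weight in a unitary simulation is created by truncation. Part (iii) applies even to states with long-range correlations. The assumption on open strings in the clustering theorem of Ref. [12] therefore cannot be replaced by one on closed loops alone.

## III. Failure of BP truncation

### A. Intuition: From trees to loops

Suppose that a gate $U$ closes a loop by acting on a previously unused edge $(u,v)$. The update replaces $U$ by the best low-rank operator $U'$, as judged on the input $\rho_u\otimes\rho_v$. The actual input is the joint state $\rho_{uv}$.

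These inputs can be very different. In the state $|0\cdots0\rangle+\varepsilon|1\cdots1\rangle$, the input $|11\rangle$ has probability about $\varepsilon^2$, whereas BP assigns it $\varepsilon^4$. Changing $U|11\rangle$ by a vector of length $1/\varepsilon$ costs a discarded weight of only $\varepsilon^2$, yet it changes the state at order one. We construct gates for which the singular value decomposition makes such a change.

### B. A spurious loop

**Proposition III.1 [One truncation].** *Let $G$ be a cycle of $n\ge3$ qubits, and let $g_0>0$. There are $0<g<g_0$ and circuits of depth $n$, indexed by $\varepsilon$, whose BP evolution with cap $2$ is lossless until the last gate and has the following limits as $\varepsilon\to0$:*
$$w\to0,\qquad \psi\to|0\cdots0\rangle,\qquad \varphi\to|0\cdots0\rangle+g|\chi_*\rangle .$$
*Here $\chi_*$ is a unit product vector with the last qubit in state $|1\rangle$. At the dominant BP fixed point of $\varphi$, the weight of the single loop tends to $g^2$.*

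The output can therefore satisfy loop decay at any prescribed rate and still have an error that does not vanish with the discarded weight. Only the last gate is lossy, so this conclusion also holds if messages are refreshed after every gate.

### C. From spurious loops to failure at every bond dimension

A branch of amplitude $\varepsilon$ that passes through two such truncations acquires amplitude of order $1/\varepsilon$ and dominates the state. Weak gates on a spectator register can use up any extra bond dimension.

**Theorem III.1 [Failure of BP truncation].** *Let $G$ be a $2a\times4b$ square lattice, and let $\eta>0$. In each of the following settings there is a circuit such that*
$$\text{total strength}<\eta,\qquad \sum_{\rm gates}\sqrt w<\eta,\qquad \Big\|\frac{\varphi}{\|\varphi\|}-|1\cdots1\rangle\Big\|<\eta .$$

*(i) Qubits, depth 8, and cap $D=2$.*

*(ii) Qubits, depth 8, and any sufficiently small cutoff $\delta>0$.*

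*(iii) Local dimension $d=16$, any cap $D\ge2$, and depth $O(\log D)$ with an absolute implied constant.*

The exact state is within $\eta$ of $|0\cdots0\rangle$, so the output is wrong at every site. Part (iii) says that BP truncation can require a bond dimension exponential in the depth, however weak the evolution is. The circuits for different caps can be combined into one evolution.

**Corollary III.1 [No convergence in $D$].** *For every $\eta>0$ there is a time-dependent nearest-neighbor Hamiltonian on the $6\times4$ lattice, with $d=16$ and terms of norm at most $\eta$, with the following property. It is constant on each of countably many consecutive subintervals of $[0,1)$, and generates one layer on each. For every $D\ge2$, the BP evolution of these layers with cap $D$ reaches a time at which its output is zero, is undefined, or has fidelity at most $\eta$ with the exact state.*

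These statements concern the state represented by the PEPS. This is the state whose properties convergent cluster corrections and other accurate contraction methods compute. We make no claim about uncorrected BP readout.

## IV. Certified truncation

### A. The guarded update

Let gate $j$ have strength $\tau_j>0$, and let $W_1,\dots,W_{d^2}$ be an orthogonal basis of unitaries. Expanding the first tensor factor gives
$$U_j=1\otimes1+\sum_{\alpha=1}^{d^2}(\sqrt{\tau_j}\,W_\alpha)\otimes(\sqrt{\tau_j}\,B_{j\alpha}),\qquad \|B_{j\alpha}\|\le1. \tag{1}$$
The bound holds because the normalized partial trace is a contraction in operator norm.

The *guarded update* with tolerance $\delta\in(0,1]$ applies a gate on $(u,v)$ as follows.

1. Apply the two halves of Eq. (1) to the current tensors $A_u$ and $A_v$. Append the index $\alpha\in\{0,\dots,d^2\}$ to their bond, where $0$ labels the identity term.
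2. View each tensor as a matrix whose row index is this bond. For each, select the fewest leading left singular vectors that leave a remainder of Frobenius norm at most $\delta$.
3. Let $Q$ be an isometry onto the span of the vectors selected for $u$, the conjugates of those selected for $v$, and up to $D_0$ further vectors. Replace $A_u$ by $Q^\dagger A_u$ and $A_v$ by $Q^TA_v$.

No rescaling or other change of gauge is made. The $D_0$ optional vectors are arbitrary and may be chosen by BP. The guarantee does not depend on them.

### B. Convergence and algorithmic implications

Let $\ell_v$ be the total squared Frobenius norm removed from the tensor at $v$. It is recorded during the run and is at most $m\delta^2$. Define
$$\Lambda=d^2\Delta t,\qquad x_v=e^{\Lambda}\sqrt{\ell_v},\qquad x=\max_v x_v .$$

**Theorem IV.1 [Certified evolution].** *For any circuit of depth $m$ and duration $t$, the output $\varphi$ of the guarded update satisfies the following.*

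*(i) $\|\varphi-\psi\|\le\prod_v(1+x_v)-1$.*

*(ii) Let $B$ be the largest number of vertices in a ball of radius $2m+2$. Let $O$ be supported on a nonempty set $A$, with $\|O\|\le1$. If $|A|Bx\le1/100$, then $\varphi\ne0$, and the normalized expectation values of $O$ in $\varphi$ and $\psi$ differ by at most an absolute constant times $|A|Bx$.*

*(iii) For every $\nu>0$ there is $C=C(d,\Delta,\nu)$ such that every truncated bond has dimension at most $D_0+Ce^{Ct}\delta^{-2(1+\nu)}$.*

**Corollary IV.1 [Polynomial bond dimension].** *Fix $d$, $\Delta$ and $\nu>0$. Take $D_0=0$ and $0<\eta\le1$. With a suitable tolerance, the guarded update achieves:*

*(i) $\|\varphi-\psi\|\le\eta$ with bond dimension $e^{O(1+t)}(mN^2/\eta^2)^{1+\nu}$;*

*(ii) on subgraphs of $\mathbb Z^k$ with $k$ fixed, error $\eta$ for observables of bounded norm and support size, with bond dimension $e^{O(1+t)}(m^{2k+1}/\eta^2)^{1+\nu}$, independent of $N$;*

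*(iii) norm error $\eta$ for $e^{-itH}|0\cdots0\rangle$, where $H$ is a time-independent nearest-neighbor Hamiltonian with terms of norm at most one, with bond dimension $e^{O(1+t)}(N/\eta)^{3(1+\nu)}$.*

Each gate requires linear algebra on matrices of size polynomial in the bond dimension. An accurate PEPS can therefore be constructed in polynomial time up to $t=O(\log N)$. Contracting it is a separate problem, which the theorem does not address.

## V. Discussions

The reliability of a BP simulation depends on both contraction and truncation. Ref. [12] gives conditions under which contraction is controlled. We have shown that BP truncation is uncontrolled in the worst case, even for arbitrarily weak evolution, and that a local safeguard restores convergence at polynomial cost. Proposition II.1 also gives a practical test. In unitary evolution, a loop weight far above the accumulated truncation scale signals an error that the discarded weights have missed.

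Several questions remain. Our counterexamples use designed time dependence, so convergence of the unmodified algorithm for a fixed natural Hamiltonian is open. Theorem III.1 uses two lossy gates in the same layer, and we have not analyzed a message refresh between them. We also do not know whether qubits suffice at large $D$. The constants in Theorem IV.1 are large, and we have not tested the guarded update numerically. Finally, the certificate uses unitarity, so imaginary-time evolution needs a separate argument.

---

# Supplementary Material

## S1. Lossless evolution

**Proof of Proposition II.1.** We maintain the following invariant. Both messages on each edge equal a positive definite diagonal matrix $\Sigma$ with $\operatorname{tr}\Sigma^2=1$, and the fixed-point equations hold with equality. This is true initially.

Consider a gate on $e=(u,v)$. By the fixed-point equations on $e$, the two tensors with weighted outer legs have the form $X\sqrt\Sigma$ and $Y\sqrt\Sigma$, with $X$ and $Y$ isometries. Before the gate, their contraction is $\Theta_0=X\Sigma Y^T$.

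Let $K_u$ be the double tensor at $u$ with the message on $e$ inserted. Up to the invertible outer weights, $K_u$ is $X\Sigma^2X^\dagger=\Theta_0\Theta_0^\dagger$ traced over the physical index of $u$. Both physical indices are summed in this expression, so a unitary gate leaves it unchanged. The same holds for $K_v$.

The tensors $K_u$ and $K_v$ determine all outgoing messages except those on $e$. The equations on $e$ hold by construction, and the gate preserves $\operatorname{tr}\Sigma^2$. This proves (i).

The outer weights are invertible, so the new two-site tensor is exactly the gate applied to the old one. This local identity holds on every lift of $e$, which proves (ii).

For $F\subseteq E$, let $Z(F)$ be the norm network with the BP projector on every edge outside $F$. If $e\in F$, the gate cancels against its adjoint. If $e\notin F$, the two vertices enter only through $K_u$ and $K_v$. Hence $Z(F)$ keeps its initial value $1$. For every nonempty edge set $l$,
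$$Z_l=\sum_{F\subseteq l}(-1)^{|l|-|F|}Z(F)=0 .\qquad\square$$

Applying the inverse gate recovers $\Theta_0$. A lossless run followed by the inverse circuit therefore retraces its bond dimensions and ends in the initial product PEPS.

## S2. Failure of BP truncation

### S2.1. A rare branch

Fix $q\in\{2,8\}$, $\theta\in(0,\pi/2)$ and $\kappa>1$. Write $c=\cos\theta$, $s=\sin\theta$ and $E_{ab}=|a\rangle\langle b|$. Limits and $O(\cdot)$ refer to $\varepsilon\to0$ with all other parameters fixed.

On $\mathbb C^q$, let $R|0\rangle=c|0\rangle+s|1\rangle$ and $R|1\rangle=c|1\rangle-s|0\rangle$, with all other levels fixed. The gate $R_{u\to v}$ applies $R$ to $v$ when $u$ is in state $|1\rangle$. For $\xi\perp|00\rangle$, define
$$P(\xi)=\exp\big[\varepsilon\,(|\xi\rangle\langle00|-|00\rangle\langle\xi|)\big].$$

On a path $1,\dots,n$, apply $P(|11\rangle)$ to $(1,2)$, followed by $R_{2\to3},\dots,R_{n-1\to n}$. Every bond has dimension two, and the state is
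$$\cos\varepsilon\,|0^n\rangle+\sin\varepsilon\,|\chi\rangle,\qquad |\chi\rangle=\sum_{k=2}^{n-1}cs^{k-2}|1^k0^{n-k}\rangle+s^{n-2}|1^n\rangle. \tag{S1}$$

Put $p_u=\langle\chi|(E_{11})_u|\chi\rangle\in(0,1]$. Every component of $\chi$ contains at least two ones. The one-site marginals therefore satisfy $\rho_u=E_{00}+O(\varepsilon^2)$ and $\langle1|\rho_u|1\rangle=p_u\sin^2\varepsilon$. On the span of $|0\rangle$ and $|1\rangle$, write $\rho_u=C_uC_u^\dagger$ with $C_u$ the lower triangular Cholesky factor. Then
$$C_u=E_{00}+\varepsilon\sqrt{p_u}\,E_{11}+O(\varepsilon^2),\qquad \varepsilon C_u^{-1}\to\frac{E_{11}}{\sqrt{p_u}},\qquad C_u^{-1}|0\rangle\to|0\rangle. \tag{S2}$$

A *chord* is an edge $(u,v)$ joining two nonconsecutive vertices of the path. On a chord we apply
$$U=P(\xi)\,R_{v\to u}R_{u\to v},\qquad \xi=\kappa|11\rangle+\sum_{a=2}^{q-1}|aa\rangle .$$

Before this gate the network is a tree, so the BP marginals are exact. The weighted tensor at $u$, viewed as a map from its outer legs to its physical space, is thus $C_uV_u$ with $V_uV_u^\dagger=1$. The update computes the operator Schmidt decomposition of
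$$M=U\,(C_u\otimes C_v).$$
Truncating $M$ to $M'$ amounts to applying $M'(C_u^{-1}\otimes C_v^{-1})$ in place of $U$. Let $M_2$ be the sum of the two leading terms of $M$, and put
$$U_2=M_2\,(C_u^{-1}\otimes C_v^{-1}),\qquad F=RE_{11}.$$

**Lemma S1 [Amplification].**

*(a) The largest singular value of $M$ tends to one. The others, divided by $\varepsilon$, tend to $\sigma_+$, to $1$ with multiplicity $q-2$, to $\sigma_-$, and otherwise to $0$. Here $\sigma_+\ge\kappa$ and $\sigma_-\le1/\kappa$.*

*(b) $\varepsilon U_2\to\gamma\,F\otimes E_{11}$ with $0<\gamma\le1/\kappa$. Moreover, $U_2|00\rangle\to|00\rangle$, and $U_2|01\rangle$ and $U_2|10\rangle$ stay bounded.*

*(c) Let $X$ and $Y$ be unit vectors in the left and right singular subspaces of the $q-2$ middle values. Then $J=\varepsilon\,XC_u^{-1}\otimes YC_v^{-1}$ satisfies $\varepsilon J\to0$ and $J|00\rangle\to0$.*

**Proof.** Put $b_u=s\sqrt{p_u}$. Equation (S2) and the definition of $U$ give
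$$M=E_{00}\otimes E_{00}+\varepsilon c\big(\sqrt{p_u}\,E_{11}\otimes E_{00}+\sqrt{p_v}\,E_{00}\otimes E_{11}\big)+\varepsilon L+O(\varepsilon^2),$$
where
$$L=\kappa\,E_{10}\otimes E_{10}+b_u\,F\otimes E_{10}+b_v\,E_{10}\otimes E_{11}+\sum_{a\ge2}E_{a0}\otimes E_{a0}.$$

The leading singular vectors of $M$ are $E_{00}+O(\varepsilon)$. Removing the leading term is the same as projecting off these vectors on both sides. Each projection makes a factor $E_{00}$ of size $O(\varepsilon)$, so the remainder is $\varepsilon L+O(\varepsilon^2)$.

The matrix $L$ is the direct sum of an identity of size $q-2$ and the block
$$\begin{pmatrix}\kappa&b_v\\ b_u&0\end{pmatrix},$$
written in the orthonormal bases $(E_{10},F)$ and $(E_{10},E_{11})$. The singular values of this block satisfy $\sigma_+\ge\kappa$ and $\sigma_+\sigma_-=b_ub_v\le1$. This proves (a).

The leading singular vectors $(f_1,f_2)$ and $(h_1,h_2)$ of the block are strictly positive by the Perron–Frobenius theorem. They satisfy $\sigma_+f_2=b_uh_1$ and $\sigma_+h_2=b_vf_1$. Since $\sigma_+$ is simple,
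$$(M-M_2)/\varepsilon\to L-\sigma_+fh^T .$$
The coefficient of $F\otimes E_{11}$ in this limit is $-\sigma_+f_2h_2$.

Now write $U_2=U-(M-M_2)(C_u^{-1}\otimes C_v^{-1})$ and use (S2). Right multiplication by $E_{11}$ annihilates every $E_{a0}$ and fixes $F$ and $E_{11}$. Hence $\varepsilon U_2\to\gamma F\otimes E_{11}$, with
$$\gamma=\frac{\sigma_+f_2h_2}{\sqrt{p_up_v}}=\frac{s^2f_1h_1}{\sigma_+}\in(0,1/\kappa].$$
The other claims in (b) follow from $M-M_2=O(\varepsilon)$ and (S2).

Finally, the middle singular subspaces converge to the span of the $E_{a0}$ with $a\ge2$. Thus $\varepsilon XC_u^{-1}\to0$ while $XC_u^{-1}|0\rangle$ stays bounded, and likewise for $Y$. This proves (c). $\square$

### S2.2. One chord

**Proof of Proposition III.1.** Take $q=2$ and the chord $(1,n)$. Lemma S1 and Eq. (S1) give the three limits, with $g=\gamma s^{n-2}\le1/\kappa$ and $\chi_*=R|1\rangle\otimes|1^{n-1}\rangle$. Choose $\kappa>\max(1,1/g_0)$.

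Lift the output to the $k$-fold cover of the cycle. It consists of $k$ copies of (S1) joined by the operators $U_2$. Expand according to the set $S$ of copies in the branch $\chi$. Each member of $S$ contributes $O(\varepsilon)$, each chord between two members contributes $O(1/\varepsilon)$, and all other chords contribute $O(1)$. A nonempty proper subset has at most $|S|-1$ internal chords, so only the empty and full sets survive. The squared norm tends to $1+g^{2k}$.

This squared norm is the trace of the $k$th power of the $4\times4$ transfer matrix around the cycle. By Newton's identities, its eigenvalues tend to $1,g^2,0,0$. At the fixed point given by its leading eigenvectors, $Z_{\rm BP}\to1$ and $Z_l=Z/Z_{\rm BP}-1\to g^2$. $\square$

### S2.3. Filling the bond dimension

**Lemma S2 [Padding].** *Fix an edge $e$ of a four-cycle of qubits, and let $j\ge1$. There is a circuit with $O(j)$ gates and arbitrarily small total strength whose lossless run has the following properties. No bond dimension ever exceeds $2^{j-1}$, and the final dimension $r$ of $e$ exceeds $2^{j-2}$.*

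**Proof.** For $j=1$, use the empty circuit. Otherwise, first consider a circuit of strong gates. Create a Bell pair on adjacent sites, and move one member away from the other by $4j$ successive swaps around the cycle. Write this circuit using one-qubit gates and CNOTs.

On a long cyclic cover, the lifted circuit creates one pair per period. The moving member advances $4j$ sites, and its partner never moves in that direction. Every edge is therefore crossed by at least $j$ pairs. Cutting a sufficiently long even cover at two opposite lifts of an edge gives Schmidt rank at least $4^j$.

Write each gate as $e^{ih}$, with $h=\pi E_{11}\otimes|-\rangle\langle-|$ for a CNOT, and replace it by $e^{izh}$. Some minor of size $4^j$ of the lifted state is analytic in $z$ and nonzero at $z=1$. It is therefore nonzero for arbitrarily small $z>0$. By Proposition II.1(ii), the lossless run of this weak circuit reaches bond dimension at least $2^j$.

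Every gate has operator Schmidt rank at most two, so it at most doubles a bond dimension. Stop when some dimension first exceeds $2^{j-2}$, and rotate the circuit so that this happens on $e$. $\square$

### S2.4. Two chords

**Proof of Theorem III.1.** Tile $G$ by $2\times4$ blocks, with no gates between blocks. The algorithm factorizes over blocks, so it suffices to treat one block to arbitrarily high accuracy. Label its sites
$$\begin{matrix}3&4&5&6\\2&1&8&7\end{matrix}$$
Prepare (S1) on the path $1,\dots,8$. In the final layer, apply $U$ on the two disjoint chords $(1,4)$ and $(5,8)$.

*(i)* Take $q=2$. Only the last layer is lossy, and it replaces each $U$ by $U_2$. The discarded weights are $O(\varepsilon^2)$. By Lemma S1,
$$\varepsilon\varphi=\varepsilon\cos\varepsilon\,(U_2\otimes U_2)|0^8\rangle+\frac{\sin\varepsilon}{\varepsilon}\,(\varepsilon U_2\otimes\varepsilon U_2)|\chi\rangle\;\longrightarrow\;\gamma\gamma's^6\,R_1R_5|1^8\rangle. \tag{S3}$$
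Here $\gamma,\gamma'>0$ belong to the two chords, and $R_k$ is $R$ acting on site $k$. The projector $E_{11}$ on site 8 selects the last component of $\chi$.

The normalized limit is within $2\theta$ of $|1^8\rangle$. The total strength is at most $10\theta+O(\varepsilon)$. Choose $\theta$ small, and then $\varepsilon$ small.

*(ii)* The projection argument in Lemma S1 shows that the smaller singular value on the path edge $(k,k+1)$ is $\varepsilon s^{k-1}+O(\varepsilon^2)$. Choose $\kappa>4/s^6$ and $\varepsilon=2\delta/s^6$. For small $\delta$, the cutoff keeps both values on every path edge and exactly two values on each chord. The run is then the same as in (i).

*(iii)* Let $2^j\le D<2^{j+1}$. Write each site as a padding qubit times a system with $q=8$, and interpret the levels $|0\rangle,|1\rangle$ in the theorem as $|0\rangle|0\rangle,|0\rangle|1\rangle$.

First run Lemma S2 on the padding qubits of the plaquettes $1234$ and $5678$, taking $e$ to be the chord in each. Let $\pi_1\ge\dots\ge\pi_r>0$ be the resulting singular values on a chord. Choose $\kappa>2\pi_1/\pi_r$, and run the eight layers above on the second register.

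Until the last layer, tensors and messages factorize over the two registers, up to a change of bond basis. All bond dimensions are at most $2\cdot2^{j-1}\le D$, so nothing is lost.

On each chord, the singular values are the products of the $\pi_i$ with those of $M$. For small $\varepsilon$, the choice of $\kappa$ orders them as follows:

- first come the $2r$ values associated with $M_2$;
- next come the $6r$ values associated with the middle singular subspace;
- all remaining values are smaller.

Since $2r\le D<8r$, the update keeps the whole first group, possibly part of the second, and nothing else. The discarded weight is $O(\varepsilon^2)$.

The first group leaves the padding tensors intact and applies $U_2$. However ties are broken, the second group contributes a bounded linear combination of terms of the form (a fixed two-site padding tensor) $\otimes\,J$, with $J$ as in Lemma S1(c). In the calculation (S3), every term containing a $J$ tends to zero.

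Hence $\varepsilon\varphi$ tends to the exact padding state times the limit in (S3). The padding has arbitrarily small total strength, which completes the proof. $\square$

**Proof of Corollary III.1.** The circuit in (iii) can be chosen to work for all of the finitely many caps $D\in[2^j,2^{j+1})$. Choose it with accuracy $\eta2^{-j}/10$. Let stage $j$ consist of this circuit followed by its inverse.

The matrix $M$ has rank at most $2q=16$. Stage $j$ is therefore lossless whenever the cap is at least $16\cdot2^{j-1}=2^{j+3}$. In that case it returns its block to the initial product PEPS.

Divide the lattice into three blocks, and run the stages in order, placing stage $j$ on block $j\bmod3$. For a cap $D\in[2^j,2^{j+1})$, all earlier stages on that block are lossless. Theorem III.1 then applies to the block at the midpoint of stage $j$. Both the output and the exact state factorize over blocks, so their fidelity is at most $\eta$ whenever it is defined.

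Every gate equals $e^{-ih}$ with $\|h\|\le\frac\pi2\|U-1\|$. The total strength of all stages is at most $\eta/5$. Giving each layer a share of $[0,1)$ proportional to its strength yields Hamiltonian terms of norm at most $\eta$. $\square$

## S3. Certified truncation

### S3.1. The global certificate

Put $\lambda_j=d^2\tau_j$. The sum of the $\lambda_j$ over the gates at any vertex is at most $\Lambda$.

A *history* assigns an index $\alpha$ from Eq. (1) to each gate. A gate *fires* if $\alpha\ne0$, and a history is *empty* if no gate fires. The exact tensor $T_v$ maps the histories on the edges at $v$ to the corresponding ordered product of local operators applied to $|0\rangle$. These tensors contract to $\psi$. Applying gate $j$ multiplies the squared Frobenius norm of any local tensor by at most $1+\lambda_j$.

Embed the compressed bonds back into the history spaces, using $Q$ at one end and $\bar Q$ at the other. This preserves norms and contractions. The stored tensor becomes
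$$\hat T_v=\Big(\bigotimes_{e\ni v}P_{v,e}\Big)T_v, \tag{S4}$$
where the $P_{v,e}$ are orthogonal projectors. Indeed, later gates commute with projectors on earlier indices, and each truncation selects a subspace of the space previously available.

**Proof of Theorem IV.1(i).** Extend the successive product projectors in (S4) by the identity on later indices. They form a decreasing sequence, so their successive differences split $T_v-\hat T_v$ into orthogonal terms. Each term is a removed piece to which the later gates have been applied. Therefore
$$\|\hat T_v-T_v\|_2^2\le e^{\Lambda}\ell_v .$$

For $S\subseteq V$, let $\psi_S$ be the contraction with $\hat T_v-T_v$ on $S$ and $T_v$ elsewhere. Then $\varphi=\sum_S\psi_S$ and $\psi_\emptyset=\psi$. Cut the edges leaving $S$ to write
$$\psi_S=\sum_b X_b\otimes Y_b ,$$
where $b$ runs over the histories on those edges.

The Frobenius norm is submultiplicative under contraction of two tensors. Hence $\sum_b\|X_b\|^2\le\prod_{v\in S}e^\Lambda\ell_v$.

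Outside $S$, summing the internal histories restores the unitary gates. The vector $Y_b$ is thus obtained from a product state by unitaries and contractions, with a factor $\sqrt{\tau_j}$ for each gate that fires in $b$. It follows that
$$\sum_b\|Y_b\|^2\le\prod_{j\text{ on cut edges}}(1+\lambda_j)\le e^{\Lambda|S|}.$$
The Cauchy–Schwarz inequality gives
$$\|\psi_S\|\le\prod_{v\in S}x_v. \tag{S5}$$
Summing over nonempty $S$ proves (i). $\square$

### S3.2. Local observables

We expand around the exact circuit and use a standard inductive polymer estimate; compare Ref. [23].

**Proof of Theorem IV.1(ii).** Define
$$z_O(S)=\sum_{S_1\cup S_2=S}\langle\psi_{S_1}|O|\psi_{S_2}\rangle,$$
and write $z(S)$ when $O=1$. By (S5), $|z_O(S)|\le(3x)^{|S|}$. Let $\mathcal N(S)$ be the set of vertices within distance $2m+2$ of $S$. We claim that
$$z_O(S\cup S')=z_O(S)\,z(S')\qquad\text{if }S'\cap\mathcal N(S\cup A)=\emptyset. \tag{S6}$$

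To see this, fix the bra and ket histories on the edges leaving $S\cup S'\cup A$. The exterior is a unitary circuit with one-site insertions next to this set. Cancel gates against their adjoints, starting from the last layer. What remains lies within distance $m+1$ of the set. The parts near $S\cup A$ and near $S'$ are disjoint, and the initial state is a product. This proves (S6). For $O=1$, the same argument applies with $A$ omitted.

Call a set *connected* if it is connected by steps of length at most $2m+2$. In a graph of maximum degree at most $B$, a vertex belongs to at most $(eB)^{k-1}$ connected sets of size $k$ [24]. Since $Bx\le1/100$,
$$\sum_{K\ni v\ {\rm connected}}(3ex)^{|K|}\le6ex. \tag{S7}$$

For $W\subseteq V$, put $\Xi(W)=\sum_{S\subseteq W}z(S)$. We show by induction on $|W|$ that $\Xi(W)\ne0$ and
$$\Big|\frac{\Xi(W\setminus v)}{\Xi(W)}-1\Big|\le20x\qquad(v\in W). \tag{S8}$$
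We have $\Xi(\emptyset)=1$. Separating the component that contains $v$ gives
$$\frac{\Xi(W)}{\Xi(W\setminus v)}-1=\sum_{\substack{v\in K\subseteq W\\ K\ {\rm connected}}}z(K)\,\frac{\Xi(W\setminus\mathcal N(K))}{\Xi(W\setminus v)} .$$
By induction, each ratio on the right has modulus at most $(1+20x)^{B|K|}\le e^{|K|}$. By (S7), the sum has modulus at most $6ex<0.17$. Taking the reciprocal proves (S8). In particular, $\|\varphi\|^2=\Xi(V)\ne0$.

Equation (S6) now gives
$$\frac{\langle\varphi|O|\varphi\rangle}{\langle\varphi|\varphi\rangle}=\sum_K z_O(K)\,\frac{\Xi(V\setminus\mathcal N(K\cup A))}{\Xi(V)},$$
where every component of $K$ meets $\mathcal N(A)$. The empty term differs from $\langle\psi|O|\psi\rangle$ by at most $(1+20x)^{|A|B}-1$. By (S7) and (S8), the other terms contribute at most
$$(1+20x)^{|A|B}\big[(1+6ex)^{|A|B}-1\big].$$
Both quantities are $O(|A|Bx)$. $\square$

### S3.3. The bond dimension

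Write $\|\cdot\|_p$ for the Schatten norm, the $\ell^p$ norm of the singular values. The following bound does not depend on the number of gates.

**Lemma S3 [Compressibility of histories].** *Fix $1<p<2$. View $T_v$ as a matrix $\mathcal T$ whose rows are the histories on one edge $e$. Then $\|\mathcal T\|_p\le(4d^3)^{1+\Lambda/\lambda_*}$, where $\lambda_*>0$ depends only on $d$ and $p$.*

**Proof.** Let $I$ be a consecutive sequence of gates at $v$, with weight $\lambda=\sum_{j\in I}\lambda_j$. Their product is a $d\times d$ array $T_I$, indexed by the physical output and input. Each entry is a matrix. Its rows are histories on $e$, and its columns are histories on the other edges at $v$.

Concatenating sequences multiplies these arrays, with tensor products of their entries. The norm
$$|X|=d\max_{a,b}\|X_{ab}\|_p$$
is therefore submultiplicative.

Decompose $T_I=1+S_I+H_I$. In the first term no gate fires. In $S_I$, exactly one of the row and column histories is nonempty. In $H_I$, both are nonempty. Each entry of $S_I$ is supported on one row and one column, each of Euclidean norm at most $\sqrt{e^\lambda-1}$. Thus
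$$|S_I|\le3d\sqrt\lambda\qquad(\lambda\le1).$$

Set
$$K=\frac{64d^2}{1-2^{1/p-1}},\qquad \lambda_*=(d/K)^2 .$$
We prove by induction on the number of gates that $|H_I|\le K\lambda$ whenever $\lambda\le\lambda_*$. For at most one gate, $H_I=0$.

Otherwise, split $I$ at a weighted median into $I_1$, a single gate $j$, and $I_2$. Both $I_1$ and $I_2$ then have weight at most $\lambda/2$. Expand
$$T_I=(1+S_{I_2}+H_{I_2})(1+S_j)(1+S_{I_1}+H_{I_1}).$$
We obtain $H_I$ by deleting the empty row and the empty column, which cannot increase a Schatten norm.

The terms with one nonidentity factor leave only $H_{I_1}$ and $H_{I_2}$. These occupy disjoint rows and disjoint columns, because their gates fire in different parts of $I$. Their sum is a direct sum, of norm at most $2^{1/p}K\lambda/2$.

Each nonidentity factor has norm at most $3d\sqrt\lambda+K\lambda\le4d\sqrt\lambda\le1$. Identity factors only add zero rows and columns. The four terms with at least two nonidentity factors therefore contribute at most $64d^2\lambda$. Altogether,
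$$|H_I|\le2^{1/p-1}K\lambda+64d^2\lambda=K\lambda ,$$
which closes the induction. In particular, $|T_I|\le d+1\le2d$ when $\lambda\le\lambda_*$.

A single gate of any strength has $|T_j|\le d\sqrt{1+\lambda_j}\le2d^2$, since $\tau_j\le2$. Divide the full sequence into groups, each consisting of a maximal segment of weight at most $\lambda_*$ followed by the next gate, if there is one. There are at most $1+\Lambda/\lambda_*$ groups, and each has norm at most $4d^3$.

Finally, $\mathcal T$ is the concatenation of the $d$ entries with physical input $0$. Its Schatten norm is at most the norm of the full array. $\square$

**Proof of Theorem IV.1(iii).** Apply Lemma S3 to the circuit up to the current gate. By (S4), the matrix being truncated is $\mathcal T$ multiplied by orthogonal projectors on both sides. Its singular values therefore satisfy $\sum_i\sigma_i^p\le\|\mathcal T\|_p^p$, and so
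$$\sum_{i>k}\sigma_i^2\le\sigma_k^{2-p}\,\|\mathcal T\|_p^p\le k^{-(2-p)/p}\,\|\mathcal T\|_p^2 .$$
Choose $p$ with $p/(2-p)=1+\nu$. Each endpoint selects at most $\lceil(\|\mathcal T\|_p/\delta)^{2(1+\nu)}\rceil$ vectors, which gives the stated bound. $\square$

**Proof of Corollary IV.1.** We have $x\le e^\Lambda\sqrt m\,\delta$.

For (i), take $\delta=\eta e^{-\Lambda}/(2N\sqrt m)$. The error is at most $e^{\eta/2}-1\le\eta$.

For (ii), we have $B=O(m^k)$. Take $\delta$ to be a sufficiently small constant times $\eta e^{-\Lambda}m^{-k-1/2}$.

For (iii), color the edges with a bounded number of colors and use the first-order product formula with $n$ steps. Only $O(N)$ pairs of terms fail to commute, so its error is $O(Nt^2/n)$. Error $\eta/2$ is reached at depth $m=O(1+Nt^2/\eta)$, and the duration of this circuit is at most $t$. Apply (i) with accuracy $\eta/2$. $\square$
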